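# Short Proofs of the Tight Bounds for Online Class-Constrained Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored items of unit size arrive online and must be packed in bins, each holding at most $v$ items of at most $c$ colors, where $v>c>1$. Shachnai and Tamir proved that first-fit is an optimal deterministic algorithm in two senses. Its ratio of 2 is the best possible when $c$ and $v$ are unrestricted. It also has the best possible ratio on inputs with a prescribed range of lengths and numbers of colors, provided the length is large enough relative to the number of colors.

We give a short, self-contained proof of this theorem, under a weaker condition on the length. The original proof imports an offline packing theorem from an earlier paper. We replace it by a one-paragraph induction that counts color changes in the input sequence. We also reprove their tight bound of $v/c$ for the model in which specific items may depart, using one random input for both deterministic and randomized algorithms.

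*Key words:* Class constraints, Bin packing, Online algorithms, First-fit, Temporary items

## 1 Introduction

In *class-constrained bin packing (CCBP)*, every item has unit size and a color. A bin has capacity $v$ and $c$ compartments, so it can hold at most $v$ items, of at most $c$ distinct colors. We assume $v>c>1$ throughout. The input is a nonempty sequence $\sigma$ of $n$ items in $M$ colors. An online algorithm must place each item irrevocably before it sees the next, and its cost is the number of bins it uses.

In the *temporary* problem, $\mathrm{CCBP}^t$, the input may also announce that a specific packed item departs. Emptied compartments and bins remain available. The cost is the number of bins ever used.

### 1.1 Applications

The motivating example in [7] is a video server. A bin is a disk that stores $c$ films and supports $v$ streams, and an item is a request for the film named by its color.

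### 1.2 Performance Measures

Write $N_A(\sigma)$ for the cost of algorithm $A$ and $N_{opt}(\sigma)$ for the offline optimum. For a set $S$ of inputs, $r_A(S)$ is the supremum of $N_A(\sigma)/N_{opt}(\sigma)$ over $S$. The *asymptotic ratio* $r_A$ is the limit superior of this quotient as $N_{opt}(\sigma)\to\infty$. For a randomized algorithm we use its expected cost on an input fixed in advance.

For integers $k,h\ge0$, let $S_{c,v}(k,h)$ be the set of inputs with
$$kc<M\le(k+1)c\qquad\text{and}\qquad hv<n\le(h+1)v .$$
We abbreviate
$$q=\left\lceil\frac{kc+1}{v}\right\rceil ,$$
and note that $1\le q\le k+1$.

### 1.3 Our Results

Our subject is the main theorem of Shachnai and Tamir [7, Theorems 2.1 and 2.3], which we prove in the following form.

**Main Theorem.** *For all $k,h\ge0$, the ratio of first-fit on $S_{c,v}(k,h)$ is at most*
$$1+\frac{k+1-q}{h+1}.$$
*If $(h+1)(c-1)\ge kc$, then no deterministic online algorithm has a smaller ratio on this set, even if it knows $n$ and $M$ in advance.*

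The condition is equivalent to $h\ge k-1+\lceil k/(c-1)\rceil$. In [7] it is assumed together with $h\ge k-1+q$, which we do not need. The tight bound of 2 [7, Corollary 2.2 and Theorem 2.4] is derived in Corollaries 2.2 and 2.4.

The main simplification is in packing the adversary's sequence offline. For this step, [7] cites the perfect-placement theorem of [6], which rests on the analysis of an algorithm that maintains the color classes in order of size. Lemma 1.1 below works on the sequence as it arrived. It never sorts or compares class sizes, and its only invariant is a bound on the number of color changes.

Each of the two remaining steps becomes a single count of items. This removes the case distinctions in [7], as well as the maximization over the numbers of full and non-full bins.

Section 3 reproves the second main result of [7]: the best asymptotic ratio for $\mathrm{CCBP}^t$ is $v/c$, with or without randomization. The original lower bound builds an adaptive adversary, collects all the sequences it can produce, and concatenates enough random samples that one of them is likely to defeat the algorithm. We replace these three stages by one random input and linearity of expectation.

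### 1.4 Related Work

The closest work is [7], from which we take three ideas:

- the adversary that changes color when an item is placed beyond a fixed initial set of bins;
- the observation that the colors in a non-full bin of first-fit do not occur in later bins;
- the upper bound argument for any-fit algorithms in Section 3.

Sliding a window to fill one bin at a time is the idea of the algorithm of [6], analyzed further by Golubchik et al. [5]. There, the window ranges over $c$ *classes* in a sorted list, and one compares their total size with $v$. Here it ranges over $v$ *items* in an arbitrary sequence, and we count color changes. We locate the window by the usual discrete intermediate value argument.

For $c=2$, the offline packing statement is essentially the one behind Walker's alias method [8], which completes a small class with part of a large one; see [3] for a recent use of that step. Later work on online CCBP [2,4] allows items of different sizes. We know of no earlier proof of the packing statement by counting changes.

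The randomized lower bound in [7] uses a technique of Azar and Epstein [1]. Ours needs only the standard averaging step of Yao's principle [9]. None of the proofs below relies on a cited result.

### 1.5 Notation and Simple Facts

The bins of an online algorithm are numbered $B_1,B_2,\dots$ in the order in which they are opened. A bin is *full* if it holds $v$ items. An *any-fit* algorithm opens a bin only when no existing bin can accept the new item. *First-fit*, denoted by $F$, is the any-fit algorithm that chooses the lowest-numbered bin that can accept it.

Counting items and colors gives, for every $\sigma\in S_{c,v}(k,h)$,
$$N_{opt}(\sigma)\ge\max\{h+1,\;k+1\}.\tag{1}$$

A *change* in a sequence is a pair of adjacent items of different colors. A *window* is a block of $v$ consecutive items. It is *light* if it contains at most $c-1$ changes, and *heavy* otherwise. A light window has at most $c$ colors, so it fits in one bin.

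**Lemma 1.1** *A sequence of $Nv$ items with at most $N(c-1)$ changes can be packed in $N$ bins.*

**Proof:** We use induction on $N$. Cut the sequence into $N$ disjoint windows. There are fewer than $Nc$ changes, so at least one of these windows is light. If all of them are light, as is the case for $N=1$, they form the required packing.

Otherwise, slide from a light window to a heavy one, one position at a time. At some step we pass from a light window $W$ to a heavy window $W'$. Put $W$ in a bin, delete it from the sequence, and close the gap. Only one item of $W'$ lies outside $W$, so the deletion destroys every change in $W'$, and there are at least $c$ of these. Closing the gap creates at most one change. Thus $(N-1)v$ items remain, with at most
$$N(c-1)-c+1=(N-1)(c-1)$$
changes. By induction they fit in $N-1$ bins. ∎

For example, take $c=2$, $v=3$ and the sequence $123333344$. The light window $233$ is one position away from the heavy window $123$. Deleting $233$ leaves $133344$, which splits into the light windows $133$ and $344$.

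## 2 Deterministic Algorithms for CCBP

### 2.1 The Lower Bound

**Theorem 2.1** *Let $k,h\ge0$ satisfy $(h+1)(c-1)\ge kc$. For every deterministic online algorithm $A$, even one that knows $n$ and $M$, there is an input $\sigma\in S_{c,v}(k,h)$ with*
$$N_{opt}(\sigma)=h+1\qquad\text{and}\qquad N_A(\sigma)\ge(h+1)+(k+1-q).$$

**Proof:** Let $n=(h+1)v$ and $p=h+1-q$. The hypothesis gives $kc+1\le n$, so $p\ge0$. Say that an item *spills* if $A$ places it outside $B_1,\dots,B_p$. The adversary sends $n$ items. It starts with color 1, and moves to the next color after each of the first $kc$ spills.

The first $p$ bins hold at most $pv$ items, so at least $n-pv=qv\ge kc+1$ items spill. The first $kc+1$ of them have distinct colors. They therefore occupy at least $k+1$ bins, all numbered above $p$. Hence
$$N_A(\sigma)\ge p+k+1=(h+1)+(k+1-q).$$

Whatever $A$ does, $\sigma$ has exactly $n$ items and $kc+1$ colors. So $\sigma\in S_{c,v}(k,h)$, and both numbers may be announced in advance. Finally, $\sigma$ has exactly $kc\le(h+1)(c-1)$ changes, so Lemma 1.1 and (1) give $N_{opt}(\sigma)=h+1$. ∎

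**Corollary 2.2** *If $v=c^2$, every deterministic online algorithm $A$ has $r_A\ge2-2/c$. Hence no asymptotic ratio below 2 can be guaranteed deterministically for all $c$ and $v$.*

**Proof:** For an integer $t\ge1$, take $h+1=tc$ and $k=t(c-1)$. Then $(h+1)(c-1)=kc$ and $q\le t$. Theorem 2.1 gives an input with $N_{opt}(\sigma)=tc$ and $N_A(\sigma)>2t(c-1)$. Let $t\to\infty$. ∎

### 2.2 First-fit Attains the Bound

**Theorem 2.3** *For all $k,h\ge0$ and every $\sigma\in S_{c,v}(k,h)$,*
$$N_F(\sigma)\le(h+1)+(k+1-q).$$

**Proof:** Let $m=N_F(\sigma)$. Consider a bin other than $B_m$ that is not full at the end. It always had room, yet it refused every item placed in a later bin. So it holds $c$ colors, none of which occurs in a later bin.

There are at most $k$ such bins, since $k+1$ of them together with $B_m$ would hold more than $(k+1)c$ colors. Each has at most $v-c$ free places, and $B_m$ is nonempty. Therefore
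$$n\ge(m-1)v-k(v-c)+1=(m-k-1)v+(kc+1).$$
Dividing by $v$ and rounding up gives $h+1\ge m-k-1+q$, as required. ∎

Theorems 2.1 and 2.3, together with (1), prove the Main Theorem.

**Corollary 2.4** *If $kc<M\le(k+1)c$, then*
$$\frac{N_F(\sigma)}{N_{opt}(\sigma)}\le2-\frac{q}{k+1}<2 .$$

**Proof:** Apply Theorem 2.3 with $h+1=\lceil n/v\rceil$ and divide by $N_{opt}(\sigma)$. By (1), the first summand contributes at most 1 and the second at most $(k+1-q)/(k+1)$. ∎

## 3 Packing Temporary Items

The next two theorems give Theorems 3.1–3.3 of [7].

**Theorem 3.1** *For fixed $v>c>1$, every deterministic or randomized online algorithm $A$ for $\mathrm{CCBP}^t$ has $r_A\ge v/c$. This holds even if $A$ knows the numbers of items and colors in advance.*

**Proof:** Fix an integer $L>v^2$. The input uses $L^2$ colors and has $v$ rounds for each color. In a round, $L$ items of that color arrive. One of them, the *survivor*, is then chosen uniformly and independently of everything else. It stays forever, and the other $L-1$ depart. The numbers of items and colors do not depend on these choices.

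An offline algorithm can use one bin for the survivors of each color, and reuse $L$ further bins for all other items. Since $vL^2$ items survive, every outcome $\sigma$ satisfies
$$L^2\le N_{opt}(\sigma)\le L^2+L .$$

Now fix a round, and condition on everything up to the placement of its $L$ items by $A$. The earlier survivors of this color lie in fewer than $v$ bins, and these bins hold fewer than $v^2$ of the new items. So, with probability at least $1-v^2/L$, the new survivor lies in a different bin and takes up an additional compartment forever.

Summing over the $vL^2$ rounds, the expected number of compartments in use at the end is at least $v(L^2-v^2L)$. Each bin has $c$ compartments, so
$$\mathbb E[N_A]\ge\frac vc\,(L^2-v^2L).$$
By averaging, some fixed outcome $\sigma$ satisfies this inequality with the expectation taken over the coins of $A$ alone. Divide by $N_{opt}(\sigma)\le L^2+L$ and let $L\to\infty$. ∎

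**Theorem 3.2** *Every any-fit algorithm $A$ for $\mathrm{CCBP}^t$ has $r_A\le v/c$.*

**Proof:** Let $m=N_A(\sigma)$. When $B_m$ is opened, each earlier bin refuses the new item, and so holds at least $c$ items. More than $(m-1)c$ items are then present at once. Hence $(m-1)c<v\,N_{opt}(\sigma)$, that is, $m<\frac vc\,N_{opt}(\sigma)+1$. ∎
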